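# A Short Convergence Proof for Meta-Learning from Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning allows preference data from well-resourced languages to be reused when a model is aligned in a new language. Lin et al. (2026) support this approach with a convergence theorem for linear reward models and log-linear policies: first-order MAML ends within distance $O(\alpha\sigma)$ of the meta-optimum, where $\alpha$ is the inner step size and $\sigma^2$ is the variance of the task gradients. Their proof imports a nonconvex stationarity theorem and then establishes strong convexity of each meta-loss. We give one elementary proof that needs neither step and obtains the same error bounds with the same batch sizes. It also gives the stated iteration count whenever $\sigma=\Omega(\alpha)$. As $\sigma/\alpha\to0$, we show that the stated count is false for every constant outer step size, and that ours has the optimal order.

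## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) and Direct Preference Optimization (DPO) need many preference comparisons, which most languages lack. Lin et al. [13] therefore treat languages as tasks and learn a shared initialization by first-order Model-Agnostic Meta-Learning (MAML) [9]. Their main guarantee, Theorem 4.3 for RLHF and Theorem 4.6 for DPO, bounds the distance from this initialization to the minimizer of the meta-loss.

The existing proof has two stages. It bounds the meta-gradient at the output using the nonconvex theory of Fallah et al. [7]. It then converts that bound into a distance by estimating the Hessian of the meta-loss, which involves a third-derivative tensor. Both stages are carried out once for RLHF and again for DPO.

In this work, we study the mean update of the algorithm directly. This vector field is small at the meta-optimum, and it is monotone. One telescoping sum turns these two facts into the theorem. The meta-loss enters only through its first-order condition at a single point.

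Our contributions are as follows:

- We prove both guarantees at once, using two short lemmas and no external convergence result (Appendix A). The iterates are neither projected nor assumed to stay bounded.
- We recover the RLHF bound with its exact constant. For DPO, the dependence on the coverage constant improves from $\nu^{-3}$ to $\nu^{-1}$.
- We correct the iteration count. With a constant outer step, the stated $O(1/(\alpha^2\sigma^2))$ must be multiplied by $\max\{1,\alpha/\sigma\}$. With projection and decreasing steps, the stated count holds for every $\sigma$.

## 2 Preliminaries

**Preference losses.** A task $\tau\sim P_{\rm TASK}$ has a dataset $\mathcal D^\tau$ of comparisons $(x,y^+,y^-)$. Features $\psi(x,y)\in\mathbb R^d$ have norm at most one, so $a=\psi(x,y^+)-\psi(x,y^-)$ satisfies $\|a\|\le2$. With $\ell(z)=\log(1+e^{-z})$, the RLHF and DPO task losses are
$$
\mathcal L(\phi;\tau)=\mathbb E_{\mathcal D^\tau}\,\ell(a^\top\phi),
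\qquad
\mathcal L(\theta;\tau)=\mathbb E_{\mathcal D^\tau}\,\ell(\beta a^\top\theta-J),
$$
where $J=\beta\log\big(\pi^{\rm SFT}(y^+|x)/\pi^{\rm SFT}(y^-|x)\big)$. The parameter classes are the balls $\|\phi\|\le B_\phi$ and $\|\theta\|\le B_\theta$.

**First-order MAML.** Write $\omega$ for the parameter and $f_\tau=\mathcal L(\cdot\,;\tau)$. The meta-loss is
$$
\mathcal L_M(\omega)=\mathbb E_\tau f_\tau\big(\omega-\alpha\nabla f_\tau(\omega)\big).
$$
In each round, Algorithm 1 of [13] draws $B$ independent tasks. For the $i$-th task it draws independent inner and outer minibatches of $D_{\rm in}$ and $D_o$ i.i.d. comparisons, with empirical losses $f_i^{\rm in}$ and $f_i^{o}$. It then sets
$$
\omega_{t+1}=\omega_t-\eta G_t,
\qquad
G_t=\frac1B\sum_{i=1}^B\nabla f_i^{o}\big(\omega_t-\alpha\nabla f_i^{\rm in}(\omega_t)\big).
\tag{1}
$$
The output $\widehat\omega_M$ is chosen uniformly from $\omega_1,\dots,\omega_T$. Our upper bounds hold unchanged if each minibatch is drawn without replacement.

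**Conventions.** We take the initial point and the minimizer of $\mathcal L_M$ over $\mathbb R^d$ to lie in the parameter class, as is implicit in [13]. The statements there leave $\eta$ unspecified, so we supply it. The notation $O(\cdot)$ treats $\beta$, $B_\phi$ and $B_\theta$ as constants and absorbs the constant $L$ of [13]. Batch sizes are positive integers, so the prescriptions $D_{\rm in}=1/\sigma$ and $D_{\rm in}=\beta/\sigma$ entail $\sigma\le1$ and $\sigma\le\beta$ respectively.

## 3 Meta-learning from preferences as a root-finding problem

Both task losses have the form
$$
f_\tau(\omega)=\mathbb E_{\mathcal D^\tau}\,\ell(a^\top\omega-J).
\tag{2}
$$
For RLHF, take $\omega=\phi$ and $J=0$. For DPO, take $\omega=\beta\theta$, which preserves (1) and replaces $(\alpha,\eta,\sigma)$ by $(\alpha\beta^2,\eta\beta^2,\sigma/\beta)$. We call $a^\top\omega-J$ the *margin* of a comparison.

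We have $\ell'(z)=-1/(1+e^z)$, $\ell''(z)=\frac14(1-\tanh^2(z/2))$ and $\ell'''(z)=-\ell''(z)\tanh(z/2)$. Hence $|\ell'''|\le\min\{\ell'',1/8\}$. Every task loss or minibatch loss $f$ therefore satisfies, on all of $\mathbb R^d$,
$$
\|\nabla f\|\le2,\qquad 0\preceq\nabla^2f\preceq I,\qquad \nabla^2f\text{ is }1\text{-Lipschitz}.
\tag{3}
$$
These bounds also justify differentiating under expectations below.

Iteration (1) is a stochastic search for a root of the *mean update*
$$
g(\omega)=\mathbb E\,\nabla f_\tau\big(\omega-\alpha\nabla f^{\rm in}(\omega)\big),
$$
where the expectation is over a task and its inner minibatch. Indeed, given $\omega_t$, the vector $G_t$ averages $B$ i.i.d. vectors with mean $g(\omega_t)$ and norm at most $2$. Thus
$$
\mathbb E[G_t\mid\omega_t]=g(\omega_t),
\qquad
\mathbb E\big[\|G_t\|^2\mid\omega_t\big]\le\|g(\omega_t)\|^2+\frac4B\le2\|g(\omega_t)\|+\frac4B .
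\tag{4}
$$

## 4 Theoretical analysis

We use the coverage and variance assumptions of [13].

**Assumption 1 (Coverage).** There is $\nu>0$ such that $\mathbb E_{\mathcal D^\tau}[aa^\top]\succeq\nu I$ for all tasks $\tau$.

**Assumption 2 (Task variance).** There is $\sigma>0$ such that $\mathbb E_\tau\|\nabla f_\tau(\omega)-\mathbb E_{\tau'}\nabla f_{\tau'}(\omega)\|^2\le\sigma^2$.

We need Assumption 2 only at the meta-optimum. Given a bound $Z$ on the absolute margins at that point, define
$$
\mu=\frac{\nu}{2(1+e^Z)},\qquad \epsilon=\alpha\sigma,\qquad \kappa=\max\{3/8,\ 1-5\alpha\}.
$$
Since $\nu\le4$, we have $\mu\le1$.

**Main result.** The following statement covers both losses.

**Theorem 1.** *Let the losses (2) satisfy Assumptions 1 and 2. Let $\omega^\star$ be a stationary point of $\mathcal L_M$ at which all margins lie in $[-Z,Z]$. Suppose that $\alpha\le1/6$, $\epsilon\le\mu/4$ and $D_{\rm in}\ge1/\sigma$. For any $B,D_o\ge1$, if*
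$$
0<\eta\le10^{-3}\,\epsilon\min\{1,B\epsilon\}
\qquad\text{and}\qquad
T\ge\frac{2(1+\|\omega_1-\omega^\star\|)^2}{\eta\epsilon},
$$
*then*
$$
\mathbb E\|\widehat\omega_M-\omega^\star\|\le\frac{2\alpha\sigma}{m},
\qquad m=\max\Big\{\frac{\mu}{10},\ \mu-5\alpha-1.1\epsilon\Big\}.
$$

*Proof.* See Appendix A. ∎

With $B=1/\alpha^2$ and the largest permitted $\eta$, the required number of rounds is
$$
T=O\!\left(\frac{\max\{1,\alpha/\sigma\}}{\alpha^2\sigma^2}\right).
\tag{5}
$$
This is the count stated in [13] whenever $\sigma=\Omega(\alpha)$.

### 4.1 Convergence of MAML-RLHF

Here $Z=2B_\phi$. The constant $c$ in Theorem 4.3 of [13] comes from their Lemma C.1, which requires $\alpha\le\mu/(2(4+c+\mu))$. We obtain the bound for every such $c$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $c>0$, and let $\alpha\le\mu/(2(4+c+\mu))$. Take $B=1/\alpha^2$, $D_{\rm in}=1/\sigma$ and any $D_o\ge1$. With a constant outer step and $T$ as in (5),*
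$$
\mathbb E\|\widehat\phi_M-\phi_M^\star\|\le\frac{2\alpha\sigma}{m_M},
\qquad
m_M=\frac{c\nu}{\nu+2(4+c)(1+e^{2B_\phi})}.
$$

*Proof.* We have $\epsilon\le\alpha\le\mu/8$, so Theorem 1 applies. Moreover,
$$
m_M=\frac{c\mu}{4+c+\mu}=\mu-\frac{(4+\mu)\mu}{4+c+\mu}\le\mu-8\alpha\le m. \qquad∎
$$

*Remark.* The printed statement in [13] omits the restriction on $\alpha$ and asks only for some $c>0$. For $\sigma\ge\alpha$, this version holds with $c=1/(9B_\phi+5)$. If Theorem 1 applies, use $m_M\le c\mu/4\le m$. Otherwise $\epsilon\ge\mu/36$, so the claimed bound is at least $2/(9c)\ge2B_\phi+1$. Any $\eta\le1/(2T)$ achieves it, because the iterates then stay within distance $1$ of $\phi_1$.

### 4.2 Convergence of MAML-DPO

As in [13], we add a bound on the reference policy.

**Assumption 3 (Reference log-ratio).** Every comparison satisfies $|J|\le\beta J_0$.

We may then take $Z=2\beta B_\theta+\beta J_0$.

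**Corollary 3.** *Let Assumptions 1–3 hold, with gradients taken in $\theta$, and let $\alpha\le\beta^{-2}\big(2+8(1+e^Z)/\nu\big)^{-1}$. Take $B=1/\alpha^2$, $D_{\rm in}=\beta/\sigma$ and any $D_o\ge1$. With a constant outer step and $T$ as in (5),*
$$
\mathbb E\|\widehat\theta_M-\theta_M^\star\|\le\frac{40(1+e^Z)}{\nu}\,\alpha\sigma\le\frac{2\alpha\sigma}{m_M},
\qquad
m_M=\frac{c\beta^2\nu^3}{(1+e^Z)^3},
$$
*where $c=1/(80\max\{1,\beta^2\})$.*

*Proof.* In the variable $\omega=\beta\theta$, the inner step is $\alpha\beta^2\le\mu/(4+2\mu)\le\min\{1/6,\mu/4\}$, and the task deviation is $\sigma/\beta\le1$. Theorem 1 applies with $\epsilon=\alpha\beta\sigma$ and bounds the error in $\omega$ by $20\alpha\beta\sigma/\mu$. Dividing by $\beta$ gives the first inequality. The second follows from $m_M=8c\beta^2\mu^3\le\mu/10$. ∎

*Remark.* Theorem 4.6 of [13] is printed without the expectation that appears in its proof. The expectation is needed, since the algorithm returns $\theta_1$ with probability at least $1/T$.

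### 4.3 Sharpness of the iteration count

For iteration (1), the factor $\max\{1,\alpha/\sigma\}$ in (5) cannot be removed.

**Proposition 4.** *For every $\alpha\in(0,1]$ and rational $\sigma\in(0,1/2)$, there is an RLHF instance with $d=\nu=B_\phi=1$ and task variance exactly $\sigma^2$ such that, starting from $\omega_1=1$,*
$$
\mathbb E|\widehat\omega_M-\omega^\star|\ge c_0(BT)^{-1/3}
$$
*for all $B$, $T$ and $\eta>0$. The constant $c_0>0$ depends only on $D_o$.*

*Proof.* See Appendix B.1. ∎

With $B=1/\alpha^2$ and $D_o=O(1)$, an error of $O(\alpha\sigma)$ thus requires $T=\Omega(1/(\alpha\sigma^3))$. This matches (5) for $\sigma\le\alpha$ and contradicts the count in [13] as $\sigma/\alpha\to0$. The example is also a DPO instance, with $\beta=1$ and a uniform reference policy.

The stated count can be restored by a standard change to the algorithm.

**Proposition 5.** *In either corollary, project each new iterate onto the parameter class and use the outer steps $\eta_t=2/(\kappa\mu(t+1))$, in the variables of (2). Then the same error bound holds with $T=O(1/(\alpha^2\sigma^2))$, whatever the ratio $\sigma/\alpha$.*

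*Proof.* See Appendix B.2. ∎

## 5 Related work

The guarantees reproved here were formulated by Lin et al. [13]. Strong convexity of the meta-loss goes back to Finn et al. [10] and is used for projected second-order MAML in [8]. Fallah et al. [7] identified the $O(\alpha\sigma)$ accuracy of first-order MAML, and the first half of our Lemma A.1 is a one-point version of their comparison between task gradients and the meta-gradient. The closest distance bounds are those of Mishchenko et al. [14], who assume globally strongly convex losses and exact task gradients, and measure distance to the minimizer of a Moreau-envelope objective. Charles and Rush [3] study the analogous update field in federated learning.

Our tools are also known. The second-order bound on minibatch bias appears in Hu et al. [11], and for meta-policy gradients in Beikmohammadi et al. [2]. Bach [1] uses $|\ell'''|\le\ell''$ to analyze unprojected stochastic gradient descent for logistic regression. The smoothed norm in our potential is the pseudo-Huber function [4], and smoothed Lyapunov functions are common in stochastic approximation [5]. Proposition 4 rests on the familiar noise floor of constant-step methods [6], and Proposition 5 uses the weighting of Lacoste-Julien et al. [12]. Our contribution is to combine these tools on the mean update, so that neither convexity nor smoothness of the meta-loss has to be established.

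## 6 Conclusion

The convergence of MAML-RLHF and MAML-DPO follows from two properties of their mean update and one potential function. The argument gives the error bounds of [13] for the unmodified algorithm, with an explicit outer step size. It also determines how the iteration count must change when the task deviation is much smaller than the inner step.

## Appendix A. Convergence of first-order MAML

### A.1 Proof of Theorem 1

Put $b=1.1\epsilon$. For any $\omega$, write $v=\omega-\omega^\star$ and $r=\|v\|$. Lemmas A.1 and A.2 below give
$$
\|g(\omega)\|\le r+b,
\qquad
\langle g(\omega),v\rangle\ge\kappa\mu\frac{r^2}{1+r}-br .
\tag{6}
$$
Also $\kappa\mu-b\ge m$, because $b\le0.275\mu$ and $\mu\le1$.

Let $\delta=\epsilon/(4\mu)\le1/16$ and define
$$
s=\sqrt{r^2+\delta^2},\qquad V=s+\frac{r^2}{2}.
$$
A subscript $t$ denotes evaluation at $\omega_t$. As a function of $r^2$, the potential $V$ is concave with slope $(1+s)/(2s)$. Since $r_{t+1}^2-r_t^2=-2\eta\langle G_t,v_t\rangle+\eta^2\|G_t\|^2$, we obtain
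$$
\frac{V_{t+1}-V_t}{\eta}\le-\frac{1+s_t}{s_t}\langle G_t,v_t\rangle+\eta\,\frac{1+s_t}{2s_t}\|G_t\|^2 .
\tag{7}
$$

Take expectations given $\omega_t$. In the first term, the factor $1+s_t$ cancels the denominator in (6). Using $r\le s$ and $r^2/s\ge s-\delta$,
$$
\frac{1+s_t}{s_t}\langle g(\omega_t),v_t\rangle
\ge\kappa\mu(s_t-\delta)-b(1+s_t)
\ge ms_t-1.35\epsilon .
$$
For the second term, use $(1+s_t)/(2s_t)\le1/\delta$ and $\eta/\delta\le0.004\mu\min\{1,B\epsilon\}$. By (4) and (6), its conditional expectation is at most
$$
\frac\eta\delta\Big(2s_t+2b+\frac4B\Big)\le0.004\mu\,(2s_t+6.2\epsilon)\le0.1\,ms_t+0.05\epsilon .
$$
Hence $\mathbb EV_{t+1}\le\mathbb EV_t-\eta\,(0.9\,m\,\mathbb Es_t-1.4\epsilon)$. Summing over $t\le T$, with $V_{T+1}\ge0$ and $V_1\le(1+r_1)^2/2$, gives
$$
0.9\,m\;\mathbb E\|\widehat\omega_M-\omega^\star\|
\le\frac{0.9\,m}{T}\sum_{t=1}^T\mathbb Es_t
\le1.4\epsilon+\frac{V_1}{\eta T}\le1.65\epsilon .
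$$
The theorem follows, since $1.65/0.9<2$. ∎

### A.2 Technical lemmas

Both lemmas are stated under the hypotheses of Theorem 1.

**Lemma A.1 (The mean update is small at the optimum).** $\|g(\omega^\star)\|\le1.1\,\alpha\sigma$.

*Proof.* *Exact inner step.* Let
$$
p=\nabla f_\tau(\omega^\star),\qquad q=\nabla f_\tau(\omega^\star-\alpha p),\qquad H=\nabla^2f_\tau(\omega^\star).
$$
We have $q=(I-\alpha\bar H)p$, where $\bar H$ is an average of Hessians along the inner step. By (3), $\|q\|\le\|p\|$ and $\|p-q\|\le\alpha\|p\|$. Assumption 2 therefore gives
$$
\mathbb E\|p\|\le\sigma+\|\mathbb Ep\|\le\sigma+\|\mathbb Eq\|+\alpha\,\mathbb E\|p\| .
$$
Stationarity says that $\mathbb E[(I-\alpha H)q]=0$, or equivalently $(2-\alpha)\,\mathbb Eq=\alpha\,\mathbb E[(2H-I)q]$. Since $\|2H-I\|\le1$,
$$
(2-\alpha)\|\mathbb Eq\|\le\alpha\,\mathbb E\|p\| .
$$
Eliminating $\mathbb E\|p\|$ yields $\|\mathbb Eq\|\le\alpha\sigma/(2-4\alpha+\alpha^2)\le\frac34\alpha\sigma$.

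*Sampled inner step.* Given $\tau$, the error $\xi=\nabla f^{\rm in}(\omega^\star)-p$ has mean zero and $\mathbb E\|\xi\|^2\le4/D_{\rm in}\le4\sigma$. Expand $\nabla f_\tau(\omega^\star-\alpha p-\alpha\xi)$ about $\omega^\star-\alpha p$. The term linear in $\xi$ has mean zero, and by (3) the remainder has norm at most $\alpha^2\|\xi\|^2/2$. So
$$
\|g(\omega^\star)-\mathbb Eq\|\le2\alpha^2\sigma\le\tfrac13\alpha\sigma .
$$
Finally, $\frac34+\frac13<1.1$. ∎

**Lemma A.2 (The mean update is monotone).** *The map $g$ is $1$-Lipschitz, and for every $v\in\mathbb R^d$ with $r=\|v\|$,*
$$
\langle g(\omega^\star+v)-g(\omega^\star),v\rangle\ge\kappa\mu\frac{r^2}{1+r}.
$$

*Proof.* The Jacobian of $g$ at a point $u$ is $Dg(u)=\mathbb E[H(I-\alpha K)]$, where
$$
H=\nabla^2f_\tau\big(u-\alpha\nabla f^{\rm in}(u)\big),\qquad K=\nabla^2f^{\rm in}(u).
$$
Since $0\preceq H,K\preceq I$, we have $\|Dg(u)\|\le1$ and
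$$
2v^\top HKv\le\|Hv\|^2+\|Kv\|^2\le v^\top Hv+v^\top Kv .
$$
The inner step moves each margin by at most $4\alpha$, and $|(\log\ell'')'|\le1$. Thus $H\succeq e^{-4\alpha}\nabla^2f_\tau(u)$. Also $\mathbb E[K\mid\tau]=\nabla^2f_\tau(u)$. Therefore
$$
v^\top Dg(u)v\ge\Big[\Big(1-\frac\alpha2\Big)e^{-4\alpha}-\frac\alpha2\Big]\,\mathbb E_\tau\,v^\top\nabla^2f_\tau(u)v
\ge\kappa\,\mathbb E_\tau\,v^\top\nabla^2f_\tau(u)v,
\tag{8}
$$
where the last step uses $e^{-4\alpha}\ge\max\{1/2,\,1-4\alpha\}$ for $\alpha\le1/6$.

At $u=\omega^\star+\gamma v$ with $\gamma\in[0,1]$, every margin has absolute value at most $Z+2\gamma r$. The function $\ell''$ is even and decreases on $[0,\infty)$, so Assumption 1 gives $v^\top\nabla^2f_\tau(u)v\ge\nu r^2\ell''(Z+2\gamma r)$. Integrating (8) along the segment,
$$
\langle g(\omega^\star+v)-g(\omega^\star),v\rangle
\ge\kappa\nu r^2\int_0^1\ell''(Z+2\gamma r)\,d\gamma
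=\kappa\mu r\,\frac{e^{2r}-1}{e^{2r}+e^{-Z}}
\ge\kappa\mu\frac{r^2}{1+r},
$$
because $e^{-Z}\le1$ and $e^{2r}-1\ge2r$. ∎

## Appendix B. The iteration count

Theorem 1 and its corollaries do not depend on this appendix.

### B.1 Proof of Proposition 4

**The instance.** Take two equally likely tasks, labelled $\pm$, with $a\in\{-1,1\}$ and $\Pr(a=1)=\frac12\pm\sigma$. Let $h(\omega)=\log(2\cosh(\omega/2))$. Then $\ell(a\omega)=h(\omega)-a\omega/2$, so $f_\pm(\omega)=h(\omega)\mp\sigma\omega$. Thus $\nu=1$ and the task variance is $\sigma^2$. With $u=\omega-\alpha h'(\omega)$,
$$
\mathcal L_M(\omega)=\tfrac12\big[h(u+\alpha\sigma)+h(u-\alpha\sigma)\big]-\alpha\sigma^2 .
$$
This is even and strictly convex in $u$, and $u=0$ only at $\omega=0$. Hence $\omega^\star=0$. Write $\mathcal E=\frac1T\sum_{t\le T}\mathbb E|\omega_t|$ for the error, and let $k=\lceil1/\eta\rceil$.

**Small steps are slow.** Here $|G_t|\le1$, so $|\omega_t|\ge1/2$ for all $t\le(k+1)/2$. If $k>T/2$, then $\mathcal E\ge1/8$ and we are done. We may therefore assume $k\le T/2$, in which case
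$$
\mathcal E\ge\frac{k}{4T}.
\tag{9}
$$

**Large steps are noisy.** Let $G_t^0$ be the direction computed from the samples of round $t$ at the point $0$. By (3), $|G_t-G_t^0|\le|\omega_t|$. Each $G_t^0$ averages $B$ fresh copies of
$$
X=h'(\alpha\bar a_{\rm in}/2)-\bar a_o/2,
$$
where the bars denote minibatch means. Flipping the task and all signs shows that $X$ is symmetric. With probability at least $2^{-D_o}$ all outer samples agree, and then $|X|\ge\frac12-\frac18$. So $\mathbb E|X|\ge\frac38\,2^{-D_o}$.

A sum $S$ of $n$ independent uniform signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{n/3}$ by Hölder's inequality. Write each copy of $X$ as $|X|$ times an independent sign, and apply Jensen's inequality given the signs. This gives
$$
\mathbb E\Big|\sum_{j=t}^{t+k-1}G_j^0\Big|\ge c_1\sqrt{k/B},
\qquad c_1=\frac{\sqrt3}{8}\,2^{-D_o}.
$$
On the other hand, (1) and $1/\eta\le k$ imply
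$$
\Big|\sum_{j=t}^{t+k-1}G_j^0\Big|\le k\big(|\omega_t|+|\omega_{t+k}|\big)+\sum_{j=t}^{t+k-1}|\omega_j| .
$$
Taking expectations and summing over $t\le T-k$ yields $\frac T2c_1\sqrt{k/B}\le3kT\mathcal E$. Hence $\mathcal E^2\ge c_1^2/(36kB)$. Multiplying by (9) gives $\mathcal E^3\ge c_1^2/(144BT)$. ∎

### B.2 Proof of Proposition 5

Let $\lambda=\kappa\mu\ge m$, and keep the notation of Appendix A.1. On the parameter class all margins lie in $[-Z,Z]$, so $\nabla^2f_\tau\succeq\mu I$ there. By (8) and Lemma A.1,
$$
\langle g(\omega_t),v_t\rangle\ge\lambda r_t^2-br_t\ge\tfrac12\big(\lambda r_t^2-b^2/\lambda\big).
$$
Projection does not increase the distance to $\omega^\star$, and $\|G_t\|\le2$. Thus $\Delta_t=\mathbb Er_t^2-b^2/\lambda^2$ satisfies $\Delta_{t+1}\le(1-\lambda\eta_t)\Delta_t+4\eta_t^2$, and so
$$
t(t+1)\Delta_{t+1}\le(t-1)t\,\Delta_t+16/\lambda^2 .
$$
It follows that $\Delta_t\le16/(\lambda^2t)$ for $t\ge2$. The same holds for $t=1$, since $r_1\le Z\le2/\mu$. Hence $\mathbb Er_t\le(b+4/\sqrt t)/\lambda$. For $T\ge100/\epsilon^2$, averaging over $t$ gives
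$$
\mathbb E\|\widehat\omega_M-\omega^\star\|\le\frac{b+8/\sqrt T}{\lambda}\le\frac{2\epsilon}{m}.
$$
This is the conclusion of Theorem 1, from which both error bounds follow as before. ∎
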